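# The Cost of One Compromised Node in Network Anomaly Detection from a Secure Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study online anomaly detection in a network of $N$ nodes whose operator learns only the sum of their $b$-bit messages, while a compromised node tries to hide the anomaly. Communication is one-way, messages are not validated, and the nodes have independent data and independent private randomness. The anomaly changes each local density by a relative amount of at most $4\gamma\le 1/8$, the median false alarm time is at least $\zeta$, and $D=\gamma^{-2}\log\zeta\le\sqrt\zeta$. We prove that one compromised node forces an average detection delay of $\Omega(D/(b\log D))$ on every scheme with memoryless nodes, however large $N$ is. Such a scheme therefore needs $\Omega(N/\log D)$ bits to reach delay $O(D/N)$. Without an attacker, $O(\log N)$ bits give delay $O(1+D/N)$ for anomalies that stochastically lower all local p-values, by $\gamma$ in the mean. For these anomalies and sufficiently large networks, we construct a differentially private detector that matches the lower bound within a factor $O(\log D)$. If the nodes have memory and $b\ge\gamma^2\log\zeta$, the optimal worst-case delay becomes $1+D/N+\sqrt{D/b}$, up to logarithmic factors. The lower bounds follow from a cancellation theorem for biased sums in finite abelian groups.

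**Index Terms**—Network anomaly detection, secure aggregation, stealthy attack, distributed differential privacy, communication lower bound.

## I. INTRODUCTION

A large network can quickly detect an anomaly that is barely visible at any one node, because $N$ nodes collect evidence $N$ times faster. Secure summation is an attractive way to obtain this gain from sensitive data, since it reveals no individual message. However, it also conceals a message that has been forged to offset all the others. This study asks how much of the gain survives one such message when the local processing, the noise, and the detector can all be redesigned.

### A. Background

In the scheme of Kurt, Yilmaz, Wang, and Mosterman [1], each node converts its current observation into a p-value, adds Gaussian noise for differential privacy (DP), and masks the result with a key. An auxiliary node supplies the aggregate key. The operator recovers the noisy average and runs a cumulative sum (CUSUM) test on it.

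All nodes are assumed to follow the protocol, although the application in [1] is botnet detection, where some devices are under hostile control. That paper closes by asking for privacy-preserving countermeasures to stealthy attacks, with intermittent anomalies as its example. We consider a different stealthy attack, which the encryption itself makes possible.

It is easy to cancel a shift in an average. However, nodes can also signal through quantities such as a variance or the randomness of a parity, which an independent offset cannot reduce. A lower bound must cover all such encodings.

### B. Related Work

Private change detection with a trusted data collector is studied in [2], [3] and, for multiple streams, in [4]. These works do not consider forged messages. In Byzantine quickest detection [5]–[7], the fusion center receives a separate report from each sensor. A few compromised sensors then cost only a few sensors' worth of information. Manipulation attacks on locally private protocols [8] also concern separate reports, and their effect scales with the fraction of corrupted users.

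The fragility of a plain sum is discussed in [9]. Verifiable counting sketches are given in [10], [11]. The closest lower bound we know is that of Bhaskar, Jaiswal, and Telang [12], who show that one-round in-network aggregation needs congestion $\Omega(N)$ under a strong worst-case integrity requirement for the sum. Our requirement is much weaker: the operator only has to notice a statistical change. This is possible even with one-bit messages, and the question is at what delay. Input validation [13] removes the attack by adding proofs and checks outside the sum. Our results quantify the cost of doing without it.

We borrow several tools. These are the reduction of a bounded likelihood ratio to a biased coin [14], also used in [8], the use of entropy increments to control translates of a random walk [15], and the window argument for delay bounds [16]. Our countermeasure adapts parity sketches [17], whose privacy is studied in [18].

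### C. Contributions

All results concern the one-way summation model of Section II.

- We show that a small bias $a$ in the coins of a random sum in a finite abelian group $G$ can be masked by one independent offset. Up to a small total variation error, the remaining divergence is nearly $O(a^2\log|G|)$, whatever the number of summands. An example shows that the logarithmic overhead in this bound is almost necessary.
- For weak anomalies, we derive lower bounds on the average detection delay (ADD) against one compromised node. They hold without any privacy constraint, even if the data distributions are known.
- For anomalies that lower all local p-values, we give a data-driven private detector that tolerates $\gamma N/72$ compromised nodes. In the parameter range of Corollary 1, it matches the lower bounds up to logarithmic factors.

### D. Organization

Section II states the problem. Section III describes the attack and the countermeasure, and Section IV analyzes them. Section V compares them with benchmarks, and Section VI concludes. Proofs are in the Appendix.

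Logarithms are natural. TV and KL denote total variation distance and Kullback–Leibler divergence. The letters $c$ and $C$ denote positive absolute constants.

| Symbol | Definition |
|---|---|
| $\tau,\ \Gamma$ | Change-point, stopping time |
| $N,\ k$ | Number of nodes, number of compromised nodes |
| $G,\ b$ | Message group, message length in bits |
| $\gamma$ | Anomaly strength |
| $\zeta$ | Required median false alarm time |
| $D$ | $\gamma^{-2}\log\zeta$, the delay scale of a single node |

TABLE I: Main notation.

## II. PROBLEM DESCRIPTION

There are $N\ge2$ nodes. Node $n$ observes $x_{t,n}$ at time $t$, with density $f_{0,n}$ for $t<\tau$ and $f_{1,n}$ for $t\ge\tau$. Observations are independent over time and nodes. From $x_{t,n}$, the node can compute a p-value $p_{t,n}$ that is uniform on $[0,1]$ before the change. This is the large-history idealization used in [1].

Fix $0<\gamma\le1/32$. The lower bounds use the first of the following conditions, and the upper bounds use the second.

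- **(W)** For every $n$, $|f_{1,n}-f_{0,n}|\le4\gamma f_{0,n}$.
- **(S)** For every $n$, the post-change p-value is stochastically no larger than a uniform variable and has mean at most $1/2-\gamma$.

Both hold for the *step anomaly*, in which $x_{t,n}=p_{t,n}$ and the post-change density is $1+4\gamma$ on $[0,1/2]$ and $1-4\gamma$ on $(1/2,1]$.

*Definition:* A *$b$-bit summation scheme*, $b\ge1$, uses a finite abelian group $G$ with $|G|\le2^b$, a public seed $R_0$, and private seeds $R_1,\dots,R_N$. The seeds are mutually independent and independent of the data. At time $t$, node $n$ sends
$$z_{t,n}=\phi_{t,n}(R_0,R_n,x_{1,n},\dots,x_{t,n})\in G .$$
The operator observes $R_0$ and $y_t=\sum_n z_{t,n}$, and applies a possibly randomized stopping rule $\Gamma$. The scheme is *memoryless* if $z_{t,n}$ depends on the data only through $x_{t,n}$.

Uniform keys in $G$ and an honest auxiliary node implement this model. A fixed-point implementation of [1] is a memoryless summation scheme.

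From time $\tau$ on, an attacker chooses the messages of a fixed set of at most $k$ nodes. It may know the scheme, the anomaly, $R_0$, all data observed so far, and all earlier messages. It does not see the honest nodes' current random choices. Its aim is to postpone the alarm. We do not consider attackers who wish to cause false alarms.

For an integer $\zeta\ge1000$, we require
$$\mathbb P_\infty(\Gamma\le\zeta)\le1/2. \tag{1}$$
This implies an average false alarm period (FAP) of at least $\zeta/2$. Conversely, a CUSUM test with i.i.d. increments and FAP at least $2\zeta$ satisfies (1), because $\mathbb P_\infty(\Gamma>j\zeta)\le\mathbb P_\infty(\Gamma>\zeta)^j$.

The worst-case ADD is
$$J_k\triangleq\sup_{\tau}\ \sup_{\text{attacks}}\ \mathbb E_\tau[\Gamma-\tau+1\mid\Gamma\ge\tau].$$

## III. SOLUTION APPROACH

We first reduce an arbitrary scheme to a sum controlled by biased coins and describe an attack on that sum. We then present the countermeasure.

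### A. Reduction to Biased Coins

Let $f$ and $(1+\psi)f$ be densities with $|\psi|\le2a$. Draw $X^1$ and $X^0$ independently from $(1+\psi/(2a))f$ and $(1-\psi/(2a))f$, and let $\xi\in\{0,1\}$ be an independent coin. Then
$$X^\xi\sim\begin{cases}f,&\text{if }\mathbb P(\xi=1)=1/2,\\(1+\psi)f,&\text{if }\mathbb P(\xi=1)=1/2+a.\end{cases}\tag{2}$$

Suppose that everything except the coins is disclosed to the operator. Up to a known term, it then observes $\sum_n\xi_ng_n$, where $g_n$ is the difference between the two possible messages of node $n$. Given the public seed, the $g_n$ are independent, with laws $\pi_n$. The operator knows their values, whereas the attacker will use only their laws.

### B. Cancellation Attack

Consider functions on a finite set $\Omega\times G$, where $\Omega$ holds side information. Define
$$(T_gq)(\omega,s)=q(\omega,s-g),\qquad h_q(g)=\sum_{\omega,s}\big(\sqrt{T_gq}-\sqrt q\big)^2 .$$
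For a probability mass function (pmf) $q$, the quantity $h_q(g)=h_q(-g)$ measures how visible a shift by $g$ is.

The bias adds $g_n$ with excess probability $a$, so the attacker would like to subtract a copy of $g_n$ with probability $a$. This can give the attack away, for example by making a small count negative. Algorithm 1 subtracts only elements that many disjoint sets of nodes are able to hide.

**Algorithm 1** Procedure at the compromised node

1. Given $\pi_1,\dots,\pi_N$, the bias $a$, and an integer $m$, start with empty sets $I_1,\dots,I_{2m}$.
2. For $n=1,\dots,N$:
   - Let $q^{(j)}$ be the law of $\big((g_i)_{i\in I_j},\sum_{i\in I_j}\xi_ig_i\big)$ with biased coins. Set $\bar h_n=\frac1{2m}\sum_jh_{q^{(j)}}$.
   - Call $g$ *light* at step $n$ if $\bar h_n(g)\le1/32$, and *heavy* otherwise.
   - Draw a fresh $g_n'\sim\pi_n$. If it is light, set $A_n=-g_n'$ with probability $a$. In all other cases set $A_n=0$.
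   - Add $n$ to a set $I_j$ that maximizes $\mathbb E_{g\sim\pi_n}h_{q^{(j)}}(g)$.
3. Add $A=\sum_nA_n$ to the honest message.

The sets $I_j$ and the light elements are determined by the laws $\pi_n$, not by the realized $g_n$. We make no claim that the procedure is computationally efficient.

### C. Parity-Based Countermeasure

Let $G=\mathbb Z_2^b$ with $b\le N$. If more bits are available, only $N$ are used. The nodes signal an anomaly by moving each aggregate bit toward a fair coin, which an attacker who cannot see that bit is unable to undo.

Choose an integer block length $1\le w\le\gamma^{-2}$. Block $i$ consists of the times $(i-1)w+1,\dots,iw$. Let clip denote truncation to $[-1/2,1/2]$, and set
$$\theta_0=\Big(1-\frac3{8N}\Big)^N,\qquad\mu=\frac{\gamma\sqrt w}{144},\qquad v=\frac1{bw}+\frac1N .$$

**Algorithm 2** Procedure at node $n$

1. At time $iw$, compute
$$s_{i,n}=\frac12+\operatorname{clip}\Big(\frac1{4\sqrt w}\sum_{t\in\text{block }i}\big(\tfrac12-p_{t,n}\big)\Big).$$
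2. At each of the times $iw,\dots,iw+w-1$, send $b$ fresh independent bits, each equal to 1 with probability $(1+s_{i,n})/(8N)$. Before time $w$, send zeros.

**Algorithm 3** Procedure at the network operator

1. Let $V_i$ be the average of $(-1)^y$ over the $bw$ aggregate bits $y$ sent for block $i$.
2. Set $\beta_i=(\mu/v)(\theta_0-V_i-\mu/2)$ and $W_i=(W_{i-1}+\beta_i)^+$, with $W_0=0$.
3. Declare an anomaly when $W_i\ge\log(2\zeta)$.

For $w=1$, the scheme is memoryless. It uses the p-values and the minimum strength $\gamma$ of interest, but no post-change model.

## IV. ANALYSIS

We begin with the cancellation theorem and its consequences for the ADD. We then analyze the countermeasure and combine the bounds.

### A. Cancellation in a Finite Abelian Group

**Theorem 1:** Let $G$ be a finite abelian group with $\log|G|\le B$, where $B\ge1$. Let $0<a\le1/16$ and $0<\eta\le1/2$, and let $\mathbf g=(g_1,\dots,g_N)$ have independent entries in $G$. There is a random $A\in G$, independent of $\mathbf g$ and of the coins, with the following property.

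Given $\mathbf g$, let $P_{\mathbf g}$ be the law of $\sum_n\xi_ng_n$ with independent fair coins. Let $Q_{\mathbf g}$ be the law of $A+\sum_n\xi_ng_n$ with independent coins of mean $1/2+a$. Then there are pmfs $\tilde Q_{\mathbf g}$ such that
$$\mathbb E\,\mathrm{TV}(Q_{\mathbf g},\tilde Q_{\mathbf g})\le\eta,\qquad \mathbb E\,\mathrm{KL}(\tilde Q_{\mathbf g}\|P_{\mathbf g})\le Ca^2B\log(B/\eta). \tag{3}$$

*Proof.* See Appendix A. □

Without the offset, the divergence can be of order $a^2N$ with $B=\log(N+1)$, by simply counting the coins. With the offset, $N$ disappears from the bound. The sum is then little more informative than $B$ coins observed individually.

The logarithm in (3) cannot be removed.

**Proposition 1:** For $\eta=1/4$, the factor $\log(B/\eta)$ in (3) cannot be replaced by any function that is $o(\log B/\log\log B)$, even for deterministic $\mathbf g$.

*Proof.* See Appendix B. □

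### B. Lower Bounds on the Average Detection Delay

**Theorem 2:** Assume (W) and $D\le\sqrt\zeta$, and consider any $b$-bit summation scheme satisfying (1). If the scheme is memoryless, then
$$J_1\ge\frac{c\,D}{\min\{N,\ b\log D\}}. \tag{4}$$
In general,
$$J_1\ge c\max\left\{\frac DN,\ \min\left\{\sqrt{\frac{D}{b\log N\log D}},\ \frac1{\gamma^2\log N}\right\}\right\}. \tag{5}$$
Both bounds remain valid if the operator knows all private seeds.

*Proof.* See Appendix C. □

*Remark 1:* The attack in the proof adds offsets that are independent of all data and all private seeds, so it needs no eavesdropping. The last sentence of the theorem shows that an independent secret key shared between each node and the operator does not evade the bounds.

### C. Privacy and Performance of the Countermeasure

As in the privacy proof of [1], two datasets are neighbors if they differ in one observation $x_{t,n}$. A randomized output is $(\epsilon,\delta)$-DP if the probability of every event under one dataset is at most $e^\epsilon$ times its probability under any neighbor, plus $\delta$.

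**Theorem 3:** Let $b\le N$, $1\le w\le\gamma^{-2}$, and $k\le\gamma N/72$. Algorithms 2 and 3 satisfy (1), and under (S),
$$J_k\le C\Big(w+\frac D{bw}+\frac DN\Big). \tag{6}$$
If $0<\epsilon\le1$, $0<\delta\le1/2$, and $N\ge8\epsilon^{-2}\log(1/\delta)$, then the entire stream of sums of the honest messages is $(\epsilon,\delta)$-DP.

*Proof.* See Appendix D. □

Since the guarantee concerns the honest sums, it also covers an operator who colludes with the compromised nodes.

### D. Analytical Communication–Delay Tradeoff

Apply (6) with $w=1$ and with $w=\max\{1,\lfloor\sqrt{D/b}\rfloor\}$. If $b\ge\gamma^2\log\zeta$, then $\sqrt{D/b}\le\gamma^{-2}$. The second choice is then admissible, and the inner minimum in (5) is at least $c\sqrt{D/b}/(\log N\sqrt{\log D})$. This gives the following result.

**Corollary 1:** Consider the step anomaly, with $D\le\sqrt\zeta$, $b\le N$, and $1\le k\le\gamma N/72$. Let $N,\epsilon,\delta$ satisfy the privacy conditions of Theorem 3. The smallest $J_k$ among $(\epsilon,\delta)$-DP $b$-bit summation schemes satisfying (1) is

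- $1+D/b$ within a factor $O(\log D)$, for memoryless schemes;
- $1+D/N+\sqrt{D/b}$ within a factor $O(\log N\sqrt{\log D})$, for general schemes with $b\ge\gamma^2\log\zeta$.

The same statements hold without the DP requirement.

## V. PERFORMANCE EVALUATION

We compare these results analytically with two benchmarks.

The first is the real-valued scheme of [1], which one node can blind completely. Suppose that all p-values become uniform on $[0,1/2]$. Adding an independent fair choice from $\{0,1/2\}$ to such a variable makes it uniform on $[0,1]$. Hence, if one node adds a fresh $\frac12\mathrm{Binomial}(N,1/2)$ variable to each of its messages, the aggregate stream has exactly its nominal law. No change to the operator's test can repair this.

The second is a short-message scheme with no attacker. Each node sends a $\mathrm{Bernoulli}(1-p_{t,n})$ bit plus an independent fair bit, summed in $\mathbb Z_{2N+1}$. The binomial noise gives $(\epsilon,\delta)$-DP for $\epsilon\le 1$ and $N\ge C\epsilon^{-2}\log(2/\delta)$ [19]. The statistic $y_t/N-1$ is sub-Gaussian with variance proxy at most $1/N$. Its mean is zero before the change and, under (S), at least $\gamma$ afterward. The CUSUM argument of Appendix D therefore gives $J_0=O(1+D/N)$.

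| Setting | Message length | Optimal ADD |
|---|---|---|
| No attacker | $\lceil\log_2(2N+1)\rceil$ | $1+D/N$ |
| One compromised node, memoryless scheme | $b\le N$ | $1+D/b$ |
| One compromised node, general scheme | $\gamma^2\log\zeta\le b\le N$ | $1+D/N+\sqrt{D/b}$ |

TABLE II: Orders of the ADD in the setting of Corollary 1. The last two rows omit logarithmic factors.

When $N\le D\le N^{O(1)}$, one compromised node thus raises the message length that a memoryless scheme needs for delay $O(D/N)$ from $O(\log N)$ to $\Omega(N/\log N)$.

## VI. CONCLUDING REMARKS

We have shown that, for weak anomalies, short messages and a single secure sum cannot retain the detection gain of a large network once one node is compromised. For memoryless schemes, the message length takes the place of the network size, up to a logarithmic factor. A private parity-based detector attains this limit in the range of Corollary 1.

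Larger improvements require leaving the model, for example through input validation, separately decrypted subnetworks, feedback, or secrets shared by some nodes but not others. We have not closed the logarithmic gaps in the delay, nor determined the optimal delay with memory when $b<\gamma^2\log\zeta$.

## APPENDIX

### A. Proof of Theorem 1

Let $m$ be the least positive integer with $20m2^{-m}B\le\eta/4$, so that $m\le C\log(B/\eta)$. Let $A$ be the output of Algorithm 1. Write $q_n$ for the law of
$$Z_n=\Big(g_1,\dots,g_n;\ \sum_{i\le n}(\xi_ig_i+A_i)\Big)$$
with biased coins. We will approximate $q_N$ by a process that has no offset, in which each pair $(g_n,\xi_n)$ is drawn from a slightly tilted version of its nominal law.

*1) Entropy bounds.* Let $(\omega,S)\sim q$. Let $g\sim\pi$ and a coin $\xi$ of mean $p=1/2+a$ be independent of it and of each other. Put $K_g=(1-p)\,\mathrm{Id}+pT_g$. Then
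$$\begin{aligned}H(S+\xi g\mid\omega,g)-H(S\mid\omega)&=I(\xi;\,\omega,S+\xi g\mid g)\\&=\mathbb E_g\big[(1-p)\mathrm{KL}(q\|K_gq)+p\,\mathrm{KL}(T_gq\|K_gq)\big]\\&\ge p(1-p)\,\mathbb E_gh_q(g)\ \ge\ \tfrac15\,\mathbb E_gh_q(g).\end{aligned}$$
Here we used $\mathrm{KL}(q\|q')\ge\|\sqrt q-\sqrt{q'}\|_2^2$ and
$$(1-p)\|x-z\|_2^2+p\|y-z\|_2^2\ge p(1-p)\|x-y\|_2^2 .$$

All these conditional entropies lie in $[0,B]$, and adding the independent $A_n$ cannot decrease them. Telescoping along $q_0,\dots,q_N$ gives the first inequality in
$$\sum_n\mathbb E\,h_{q_{n-1}}(g_n)\le5B,\qquad\sum_n\mathbb E\,\bar h_n(g_n)\le10mB. \tag{7}$$
For the second, the greedy choice raises the conditional entropy associated with one set $I_j$ by at least $\frac15\mathbb E\bar h_n(g_n)$ at step $n$. The $2m$ entropies total at most $2mB$.

*2) Light shifts are almost bounded.* Fix $n$, and write $q=q_{n-1}$ and $\pi=\pi_n$. For light $g$, put $e_g=(T_{-g}q-8q)^+$. We claim that
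$$\|e_g\|_1\le32\cdot2^{-m}\,\bar h_n(g). \tag{8}$$

The state $Z_{n-1}$ is obtained from independent variables $z_j\sim q^{(j)}$, $1\le j\le2m$, and the independent offset $\sum_{i<n}A_i$, by collecting the side information and adding the group coordinates. Call a joint value of these variables a configuration. Below, $z\pm g$ denotes a shift of the group coordinate.

Call $j$ *bad* if $q^{(j)}(z_j)>4q^{(j)}(z_j-g)$, and *good* otherwise. At a bad point,
$$\Big(\sqrt{q^{(j)}(z_j)}-\sqrt{q^{(j)}(z_j-g)}\Big)^2\ge q^{(j)}(z_j)/4,$$
so $j$ is bad with probability at most $4h_{q^{(j)}}(g)$. By independence, a union bound over sets of $m$ indices, and Maclaurin's inequality,
$$\mathbb P(\text{at least }m\text{ bad indices})\le\binom{2m}{m}(4\bar h_n(g))^m\le(16\bar h_n(g))^m\le32\cdot2^{-m}\bar h_n(g).$$

Now consider a configuration with state $z+g$ and at least $m$ good indices. For each good $j$, replacing $z_j$ by $z_j-g$ gives a configuration with state $z$ and at least a quarter of the original probability. The original probability is therefore at most $4/m$ times the sum, over all $j$, of the probabilities of the modified configurations.

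For fixed $j$, the modification is injective. These configurations thus contribute at most $(4/m)(2m)q(z)=8q(z)$ to $q(z+g)=(T_{-g}q)(z)$. All remaining configurations have at least $m$ bad indices, which proves (8).

*3) Replacing the offset by a tilt.* For light $g$, define $d_g=\min\{T_{-g}q,8q\}-q$. For heavy $g$, set $d_g=e_g=0$. Put
$$\bar d=\mathbb E_\pi d_g,\qquad\bar e=\mathbb E_\pi e_g,\qquad u=q+a\bar d .$$
Both $d_g$ and $\bar d$ lie between $-q$ and $7q$. After $A_n$ is added, the state has law $u+a\bar e$. Therefore $q_n$, conditioned on $g_n=g$, is
$$K_g(u+a\bar e). \tag{9}$$

Define
$$r_0^g=(\tfrac12-a)u+aq\,\mathbb 1\{g\text{ light}\},\qquad r_1^g=(\tfrac12+a)u-a(q+d_g)\,\mathbb 1\{g\text{ light}\}.$$
These functions are nonnegative: $u\ge(1-a)q$, and for light $g$ we have $r_1^g\ge(\frac12-8a)q\ge0$. Moreover, $r_0^g+r_1^g=u-ad_g$, whose average under $\pi$ is $q$. Hence
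$$\kappa_n(g,i\mid z)=\pi(g)\,r_i^g(z)/q(z)$$
is a pmf on $G\times\{0,1\}$ whenever $q(z)>0$.

Draw $z\sim q$ and $(g,i)\sim\kappa_n(\cdot\mid z)$. Append $g$ to the side information, add $ig$ to the group coordinate, and call the resulting law $\hat q_n$. Its component with last side variable $g$ is $\pi(g)$ times
$$r_0^g+T_gr_1^g=K_gu+aT_ge_g,$$
because $q+d_g=T_{-g}q-e_g$ for light $g$. Comparison with (9) gives $\mathrm{TV}(\hat q_n,q_n)\le a\|\bar e\|_1$. By (7), (8), and $a\le1/16$,
$$\sum_n\mathrm{TV}(\hat q_n,q_n)\le20m2^{-m}B\le\eta/4. \tag{10}$$

*4) Cost of the tilt.* Let $c_n(z)$ be the KL divergence of $\kappa_n(\cdot\mid z)$ from the nominal law $\pi(g)/2$. The definitions give
$$|r_i^g-q/2|\le a\big(|\bar d|+|d_g|+q\,\mathbb 1\{g\text{ heavy}\}\big).$$
Bounding KL by the $\chi^2$ divergence, and using $\bar d^{\,2}\le\mathbb E_\pi d_g^2$, we obtain
$$c_n\le8a^2\big(2\,\mathbb E_\pi d_g^2/q^2+\pi(\text{heavy})\big).$$

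The truncation in $d_g$ ensures that
$$\sum_{z:\,q(z)>0}d_g(z)^2/q(z)\le(\sqrt8+1)^2h_q(g)\le15h_q(g).$$
Markov's inequality gives $\pi(\text{heavy})\le32\,\mathbb E\bar h_n(g_n)$. By (7),
$$\sum_n\mathbb E_{q_{n-1}}c_n\le8a^2(150+320m)B\le4000\,ma^2B. \tag{11}$$

*5) Joining the steps.* We construct a process that is initially *active*. While active, it uses $\kappa_n$ at step $n$. On reaching a state $z$, it remains active with probability $\min\{1,q_n(z)/\hat q_n(z)\}$. Once inactive, it draws all later pairs from their nominal laws.

By induction, the sub-probability law of the active states after step $n$ is at most $q_n$ pointwise. The mass deactivated at step $n$ is at most $\sum_z(\hat q_n-q_n)^+$. By (10), the final law $\tilde q$ satisfies $\mathrm{TV}(\tilde q,q_N)\le\eta/4$.

By the chain rule and convexity of KL, the divergence of the generated pairs from their nominal product law is at most
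$$\sum_n\mathbb E\big[\mathbb 1\{\text{active before step }n\}\,c_n\big]\le\sum_n\mathbb E_{q_{n-1}}c_n .$$
Let $P$ be the nominal law of $(\mathbf g,\sum_n\xi_ng_n)$. Data processing and (11) yield $\mathrm{KL}(\tilde q\|P)\le4000\,ma^2B$.

*6) Restoring the law of $\mathbf g$.* Let $\Pi$ be the true law of $\mathbf g$, and $\tilde\Pi$ its law under $\tilde q$. Then $\mathrm{TV}(\Pi,\tilde\Pi)\le\eta/4$, so the set $\{\tilde\Pi<\Pi/2\}$ has $\Pi$-probability at most $\eta/2$. Put $\tilde Q_{\mathbf g}=P_{\mathbf g}$ on this set, and $\tilde Q_{\mathbf g}=\tilde q(\cdot\mid\mathbf g)$ on the rest of the support of $\Pi$.

The average TV error is at most $\eta/2+\mathrm{TV}(\Pi,\tilde\Pi)+\mathrm{TV}(\tilde q,q_N)\le\eta$. Since $\Pi\le2\tilde\Pi$ outside the exceptional set, the average divergence is at most $2\,\mathrm{KL}(\tilde q\|P)$. This proves (3). □

### B. Proof of Proposition 1

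For large $d$, set
$$\ell=\lfloor\tfrac14\log_2d\rfloor,\qquad G=\mathbb Z_{2\ell+1}^d,\qquad N=d\ell,\qquad a=6/\sqrt N .$$
Let each unit vector occur $\ell$ times among the $g_n$. Let $E$ be the event that some coordinate lies outside $\{0,\dots,\ell\}$, or that the integer total of the coordinates exceeds $N/2+2\sqrt N$. Chebyshev's inequality gives $P_{\mathbf g}(E)\le1/16$.

Fix any offset. Each of its nonzero coordinates moves at least one of the counts $0$ and $\ell$ out of range. That count occurs with probability at least $(1/2-a)^\ell\ge d^{-1/4}/2$, independently across coordinates. If more than $d^{1/3}$ coordinates are nonzero, $E$ therefore has probability at least $1-\exp(-d^{1/12}/2)$.

Otherwise, whenever all coordinates stay in range, the offset changes the total by at most $\ell d^{1/3}\le2\sqrt N$. The total before the offset exceeds $N/2+4\sqrt N$ with probability at least $15/16$.

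Thus $Q_{\mathbf g}(E)\ge15/16$ for every independent $A$. By Pinsker's inequality, every $\tilde Q$ within TV distance $1/4$ of $Q_{\mathbf g}$ has $\mathrm{KL}(\tilde Q\|P_{\mathbf g})\ge1/2$. On the other hand, with $B=d\log(2\ell+1)$,
$$a^2B=36\log(2\ell+1)/\ell=O(\log\log B/\log B).\qquad\square$$

### C. Proof of Theorem 2

*1) A window bound.* Let $1\le L\le\sqrt\zeta$ be an integer. There are at least $\zeta/(2L)$ disjoint windows of length $L$ in $[1,\zeta]$. By (1), for some $\tau\le\zeta$, the event $E=\{\tau\le\Gamma<\tau+L\}$ has nominal probability at most $L/\zeta\le\zeta^{-1/2}$.

Let $P$ be the nominal law of the operator's information through time $\tau+L-1$, together with any side information that we disclose. Let $Q$ be its law under a change at $\tau$ and an attack. Suppose that some $\tilde Q$ satisfies
$$\mathrm{TV}(Q,\tilde Q)\le1/8,\qquad\mathrm{KL}(\tilde Q\|P)\le(\log\zeta)/32. \tag{12}$$
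Apply the variational inequality $\mathbb E_{\tilde Q}F\le\mathrm{KL}(\tilde Q\|P)+\log\mathbb E_Pe^F$ to $F=\frac14(\log\zeta)\mathbb 1_E$. Since $\zeta\ge1000$,
$$\tfrac14(\log\zeta)\,\tilde Q(E)\le\tfrac1{32}\log\zeta+\zeta^{-1/4}\le\tfrac1{16}\log\zeta .$$
Hence $Q(E)\le3/8$. Also $Q(\Gamma\ge\tau)=P(\Gamma\ge\tau)\ge1/2$, so $Q(\Gamma\ge\tau+L)\ge1/8$ and $J_1\ge L/8$.

It remains to establish (12) for three choices of $L$, each at most $D\le\sqrt\zeta$. If a choice equals zero, the corresponding bound follows from $J_1\ge1$.

*2) No attack.* By (W), each observation contributes divergence at most $16\gamma^2$. Thus (12) holds with $\tilde Q=Q$ and $L=\lfloor D/(512N)\rfloor$.

*3) Memoryless schemes.* Let $L=\lfloor c_1D/(b\log D)\rfloor$. Represent each observation in the window by (2), with $a=2\gamma$. Disclose all seeds, all data before $\tau$, and all pairs $(X^0,X^1)$. This side information has the same law under $P$ and $Q$.

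Given it, the sum at time $t$ before the attack is a known term plus $\sum_n\xi_{t,n}g_{t,n}$. For each $t$, the $g_{t,n}$ are independent across nodes given $R_0$. Conditionally on $R_0$, the attacker draws an independent offset for each $t$ from Theorem 1, with $B=b$ and $\eta=1/(8L)$.

The $L$ sums are independent given the side information. Define $\tilde Q$ by using the pmfs from Theorem 1 independently at each time, shifted by the known terms. Then $\mathrm{TV}(Q,\tilde Q)\le1/8$ and
$$\mathrm{KL}(\tilde Q\|P)\le C\gamma^2Lb\log(8bL).$$
For a small absolute constant $c_1$, we have $8bL\le D$ and (12) holds. With step 2, this proves (4).

*4) Schemes with memory.* Let $L$ be the integer part of $c_2$ times the inner minimum in (5). Set $\lambda=120\gamma\sqrt{L\log N}$, which is at most $1/8$ for small $c_2$.

Let $\Lambda_n$ be the likelihood ratio of the $L$ observations of node $n$ in the window. Under either law, each summand of $\log\Lambda_n$ has absolute value at most $5\gamma$ and mean at most $20\gamma^2$ in absolute value. Also $20\gamma^2L\le\lambda/6$, and $|\Lambda_n-1|>\lambda/2$ implies $|\log\Lambda_n|>\lambda/3$. Hoeffding's inequality gives, under either law,
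$$\mathbb P(|\Lambda_n-1|>\lambda/2)\le2\exp\Big(-\frac{\lambda^2}{1800\gamma^2L}\Big)=2N^{-8}.$$

Truncate $\Lambda_n-1$ to $[-\lambda/2,\lambda/2]$, and subtract the nominal mean of the result to obtain $\psi_n$. Then $|\psi_n|\le\lambda$, and $1+\psi_n$ is a likelihood ratio. The law it defines differs from the true post-change law in TV by at most
$$\mathbb E_\infty\big[(\Lambda_n+1)\mathbb 1\{|\Lambda_n-1|>\lambda/2\}\big]\le4N^{-8}.$$
Making this replacement at all nodes costs at most $4N^{-7}\le1/16$ in TV.

Now apply (2) to the whole window of each node, with $a=\lambda/2$, and disclose the same kinds of side information as before. The vector of $L$ sums is a known term plus $\sum_n\xi_ng_n$ in the group $G^L$. The $g_n$ are independent given $R_0$.

Apply Theorem 1 with $B=bL$ and $\eta=1/16$. The attacker draws the entire offset at time $\tau$, so the attack is causal. The total TV error is at most $1/8$, and
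$$\mathrm{KL}(\tilde Q\|P)\le C\gamma^2bL^2\log N\,\log(16bL).$$
For small $c_2$, we have $16bL\le16bL^2\le D$, and the right-hand side is at most $Cc_2^2\log\zeta\le(\log\zeta)/32$. With step 2, this proves (5). □

### D. Proof of Theorem 3

Let $\mathcal H$ be the set of honest nodes, and omit the block index. Given the data, the signs of the honest parities are independent, with mean
$$\theta_{\mathcal H}=\prod_{n\in\mathcal H}\Big(1-\frac{1+s_n}{4N}\Big).$$
Write $\theta$ for the product over all nodes. It is multilinear in the scores, and its partial derivatives on $[0,1]^N$ lie in $[-1/(4N),-1/(8N)]$.

*1) False alarms.* Before the change, $\mathbb Es_n=1/2$ by symmetry, so $\mathbb E\theta=\theta_0$. Hoeffding's lemma for the signs and the bounded differences inequality for $\theta$ give
$$\mathbb E_\infty e^{x(\theta_0-V_i)}\le e^{x^2v/2}.$$
Taking $x=\mu/v$ shows that $\mathbb E_\infty e^{\beta_i}\le1$.

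The $\beta_i$ are independent. By Ville's inequality, their partial sums from any given starting block reach $\log(2\zeta)$ with probability at most $1/(2\zeta)$. A union bound over at most $\zeta$ starting blocks proves (1).

*2) Drift.* We first show that $\mathbb Es_n\ge1/2+16\mu$ for a post-change block. The score is nonincreasing in each p-value. By mixing the post-change law with the uniform law, we may therefore assume that its mean is exactly $1/2-\gamma$.

Replace the $w$ uniform p-values by post-change values one at a time, using a monotone coupling. No replacement decreases the score. At each replacement, let $R$ be the sum of the other $w-1$ normalized terms inside the clip. Then $|\mathbb ER|\le1/4$ and $\operatorname{Var}R\le1/64$, so Markov's inequality for $R^2$ gives $\mathbb P(|R|\le3/8)\ge4/9$.

Each term has absolute value at most $1/8$, so no clipping occurs on this event. Each replacement thus raises the mean score by at least $\frac49\cdot\frac{\gamma}{4\sqrt w}$. The total increase is at least $\gamma\sqrt w/9=16\mu$.

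Independence and multilinearity now give $\mathbb E\theta\le\theta_0-2\mu$. Since $\theta_{\mathcal H}-\theta\le k/(2N)\le\mu$,
$$\mathbb E\theta_{\mathcal H}\le\theta_0-\mu. \tag{13}$$

*3) Delay.* Fix $t\ge\tau$ and condition on the history before $t$. Consider the first $\ell=\lceil64v\mu^{-2}\log(2\zeta)\rceil$ blocks that begin at or after $t$. Their transmission ends before $t+(\ell+2)w$.

Each received sign is $\chi\sigma$, where $\sigma$ is the honest sign and $\chi\in\{-1,1\}$ is chosen by the attacker without seeing the current honest coins. We have
$$\chi\sigma\le\theta_{\mathcal H}+\chi(\sigma-\theta_{\mathcal H}).$$
The last terms are martingale differences with variance at most 1. The variables $\theta_{\mathcal H}$ are independent across blocks, each with variance at most $1/N$ by the Efron–Stein inequality. By (13), over these $\ell$ blocks,
$$\sum_iV_i\le\ell(\theta_0-\mu)+\Xi,\qquad\mathbb E\,\Xi^2\le2\ell v .$$

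With probability at least $1/2$, we have $\Xi\le\ell\mu/4$. In that case $\sum_i\beta_i\ge\ell\mu^2/(4v)\ge\log(2\zeta)$, and an alarm is raised. Repeating the argument gives $J_k\le2(\ell+2)w$, which implies (6).

*4) Privacy.* Since $|\mathcal H|\ge N/2$, we have $0<\theta_{\mathcal H}\le e^{-1/8}$. Both values of an honest parity therefore have probability at least $1/18$.

Changing one observation changes one score by at most $1/(4\sqrt w)$. This affects $bw$ parities and changes their probabilities by at most $1/(32N\sqrt w)$. Each of them is thus $(\epsilon_0,0)$-DP with $\epsilon_0=1/(N\sqrt w)$.

By [20], a composition of $M$ mechanisms that are each $(\epsilon_0,0)$-DP is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with $\rho=M\epsilon_0^2/2$. Here
$$\rho=\frac b{2N^2}\le\frac1{2N}\le\frac{\epsilon^2}{16\log(1/\delta)},$$
so the stream is $(\epsilon,\delta)$-DP. □
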